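\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\UU}{\mathbb{U}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On Most Stringent and Admissible Tests for Poisson Processes. Singular Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a simple hypothesis on the location of a cusp or a jump of a Poisson
intensity against a one-sided alternative. Dachian, Kutoyants and Yang
described the limit behavior of four tests in this problem and compared powers
by simulation. We give an analytic comparison and an optimal test. For all
levels $\varepsilon_n\to0$ with $\ln(1/\varepsilon_n)=o(n)$, we find the
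smallest possible maximal distance between a power function and the
Neyman--Pearson envelope, and construct a test attaining it. None of the four
tests attains it. At a fixed level, three of them are asymptotically
inadmissible and the fourth is admissible.
\end{abstract}

\section{Introduction}

This work concerns the problem of testing $\vartheta=\vartheta_1$ against
$\vartheta>\vartheta_1$ from $n$ realizations of a Poisson process whose
intensity has a cusp or a jump at a position determined by $\vartheta$.
Dachian, Kutoyants and Yang \cite{DKY} considered the General Likelihood Ratio
test (GLRT), the Wald test (WT), a test based on the Bayes estimator (BT1) and
a test based on the averaged likelihood ratio (BT2). Their main results
express the limit power, for a fixed level and a fixed local alternative,
through a functional of a fractional Brownian motion or of a Poisson process.
They point out that an optimality criterion is lacking, and they compare the
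powers with the Neyman--Pearson envelope numerically.

We strengthen these results in two ways. First, we let the level tend to zero
at any subexponential rate. We expand the powers of the GLRT and the BT2
explicitly, uniformly over all alternatives. We then determine the minimum,
over all tests, of the largest distance to the envelope, and we construct a
Bayes test which attains it. The GLRT and the BT2 attain the leading term of
this minimum but not the next one, while for the WT and the BT1 the distance
tends to $1$. Second, we keep the level fixed, as in \cite{DKY}, and show that
the limit powers of the GLRT, the WT and the BT1 can be improved without loss
at any alternative. The limit power of the BT2 cannot.

For smooth intensities, locally asymptotically uniformly most powerful tests
exist \cite{DKYR}, and the power loss was studied by Fazli \cite{Fa}.
Asymptotically uniformly most powerful tests also exist in models with
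parameter-dependent support, see Shimizu and Otsu \cite{SO}. For our models,
the limit likelihood ratios are given in \cite{Da03,Kut98}; later developments
can be found in \cite{DY,DKKN,AD}. The closest analytic comparison known to us
is that of Siegmund \cite{Si}, who compared confidence sets for a change-point
by their expected size and found those based on the maximum likelihood
estimator inefficient (see also \cite{EM}). Expected size corresponds to the
error of the second kind integrated over the alternatives, whereas our
comparisons are pointwise and minimax. Lehmann \cite{Le} showed that the
averaged likelihood ratio is at least as good as the maximized one when a
group of symmetries acts transitively on the alternatives. There is no such
group here.

Several ideas are borrowed. The study of the distance to the envelope at
vanishing levels is due to Oosterhoff and van Zwet \cite{OZ} and Kallenberg
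\cite{Ka}, who treated exponential families. Our computation of the size
starts from the change of measure of Siegmund and Yakir \cite{SY}. The choice
of a prior which equalizes a second-order loss is in the spirit of Pollak
\cite{Po}, and the improvement of a test on conditional sections is in the
spirit of Matthes and Truax \cite{MT}.

\section{Preliminaries}

We observe independent Poisson processes $X_1,\dots,X_n$ on $[0,\tau]$ with
intensity $\lambda(\vartheta,t)$, $\vartheta\in[\vartheta_1,b]$, and put
$N=X_1+\dots+X_n$. The function $\lambda(\cdot,\cdot)$ is bounded, is bounded
away from zero, and satisfies one of the following conditions. In both cases
$H=\kappa+\frac12$.

\medskip\noindent
\textbf{C} (cusp). \emph{$\lambda(\vartheta,t)=a|t-\vartheta|^\kappa+h(t)$,
where $a\ne0$, $0<\kappa<\frac12$, $0<\vartheta_1<b\le\tau$, and $h$ is
continuous at $\vartheta_1$.} With $\chi(y)=|y-1|^\kappa-|y|^\kappa$ we put
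$$
\varphi_n=\Bigl(\frac{na^2}{h(\vartheta_1)}\int_{\mathbb R}\chi^2(y)\dd y
\Bigr)^{-\frac1{2H}},\qquad I=\frac12,\qquad J=1.
$$

\noindent
\textbf{S} (jump). \emph{$\lambda(\vartheta,t)=\lambda(t-\vartheta)$, where
$\lambda(\cdot)$ has a bounded continuous derivative outside a point $t_*$,
the limits $\lambda_\pm=\lambda(t_*\pm)$ differ, and
$0<t_*+\vartheta_1<t_*+b<\tau$.} We take $\lambda(t_*)=\lambda_-$ and put
$\kappa=0$,
$$
\rho=\frac{\lambda_-}{\lambda_+},\qquad\varphi_n=\frac1{n\lambda_+},\qquad
I=\rho\ln\rho-\rho+1,\qquad J=\rho\ln^2\rho .
$$

These are the models of \cite{DKY}, with the parameter interval closed and
with the continuity of $h$, on which the normalization relies, made explicit.

For $u\in\UU=[0,(b-\vartheta_1)/\varphi_n]$, let $\lambda_u$, $\Pb_u$ and
$\Ex_u$ correspond to $\vartheta=\vartheta_1+\varphi_nu$. With
$\ell_u=\ln(\lambda_u/\lambda_0)$, the likelihood ratio is
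$$
Z_n(u)=e^{Y(u)},\qquad
Y(u)=\int_0^\tau\ell_u\dd N-n\int_0^\tau(\lambda_u-\lambda_0)\dd t .
$$
Under $\Pb_0$ its finite-dimensional distributions converge (see \cite{DKY})
to those of
$$
Z(u)=e^{W^H(u)-|u|^{2H}/2}\quad\text{under \textbf{C}},\qquad
Z(u)=\rho^{\Pi(u)}e^{-(\rho-1)u}\quad\text{under \textbf{S}}.
$$
Here $W^H$ is a two-sided fractional Brownian motion and $\Pi$ is a Poisson
process of rate one.

Let $p$ be a continuous positive prior density on $[\vartheta_1,b]$ and let
$p_n(u)=p(\vartheta_1+\varphi_nu)/p(\vartheta_1)$. The GLRT, WT, BT1 and BT2
reject the hypothesis $u=0$ for large values of, respectively,
$$
\sup_{\UU}Z_n,\qquad \hat u_n=\mathop{\rm argmax}_{\UU}Z_n,\qquad
\tilde u_n=\frac{\int_{\UU}u\,p_nZ_n\dd u}{\int_{\UU}p_nZ_n\dd u},\qquad
\int_{\UU}p_nZ_n\dd u .
$$
One-sided limits are allowed in the argmax, and a test may be randomized when
its statistic equals the threshold.

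The power of a test $\psi_n$ is $\beta(\psi_n,u)=\Ex_u\psi_n$, and
$\mathcal K_\varepsilon$ is the class of sequences with
$\Ex_0\psi_n\to\varepsilon$. For a given level, the envelope $\beta_n^*(u)$ is
the power of the Neyman--Pearson test of $\Pb_0$ against $\Pb_u$. The
\emph{maximal shortcoming} of $\psi_n$ is
$$
\Delta(\psi_n)=\sup_{u\in\UU,\ u>0}\bigl[\beta_n^*(u)-\beta(\psi_n,u)\bigr].
$$
A test minimizing it is called \emph{most stringent}.

Consider first levels $\varepsilon_n$ such that
\begin{equation}\label{lev}
L=\ln(1/\varepsilon_n)\to\infty,\qquad L/n\to0 .
\end{equation}
Put $F(x,y)=x\ln(x/y)-x+y$ and
$$
K(u,v)=n\int_0^\tau F(\lambda_u,\lambda_v)\dd t,\qquad K(u)=K(u,0),\qquad
\sigma^2(u)=n\int_0^\tau\ell_u^2\lambda_u\dd t .
$$
Thus $K(u)$ and $\sigma^2(u)$ are the mean and the variance of $Y(u)$ under
$\Pb_u$. Let $\bar u$ be the smallest root of $K(u)=L$, and set
$$
\sigma_n=\sigma(\bar u),\quad D=\frac{\sigma_n}{K'(\bar u)},\quad A=\ln D,
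\quad s(u)=\frac{K(u)-L}{\sigma(u)},\quad x(u)=\frac{u-\bar u}{D}.
$$
Lemma~\ref{Ldet} below shows that $\bar u\sim(L/I)^{1/(2H)}$ and
\begin{equation}\label{sA}
\sigma_n\sim\sqrt{JL/I},\qquad
A=\frac{1-H}{2H}\ln\frac LI+\ln\frac{\sqrt J}{2HI}+o(1).
\end{equation}
The new test, which we call BT3, rejects for large values of
$$
\int_{\UU}\frac{Z_n(u)}{\cosh^Ax(u)}\dd u .
$$

Under \textbf{C}, let $M=\sup_{\mathbb R}Z$, $S=\int_{\mathbb R}Z\dd u$ and
$$
c_H=\tfrac12\ln(2\pi)-\Ex\ln S,\qquad
\gamma_H=\ln\Ex\frac MS-\Ex\ln\frac MS .
$$
Under \textbf{S} put $c_H=\gamma_H=0$. We write $\Phi$ and $\phi$ for the
standard normal distribution function and density. \emph{The symbol $r_n$
denotes any remainder which is $o(1)$ under \textbf{C} and $O(1)$ under
\textbf{S}, uniformly in the variables involved.}

\begin{theorem}\label{T1}
Let \textbf{C} or \textbf{S} hold, together with \eqref{lev}, and let each of
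the five tests have size $\varepsilon_n(1+o(1))$.

\noindent{\rm(i)} Uniformly in $u\in\UU$, $u>0$, with $s=s(u)$,
\begin{align}
\beta_n^*(u)&=\Phi(s)+\frac{\phi(s)}{\sigma_n}\ln\frac{\sigma_n}{\phi(s)}
+\frac{r_n}{\sigma_n},\label{env}\\
\beta(\mathrm{BT2},u)&=\beta_n^*(u)-\frac{\phi(s)}{\sigma_n}
\Bigl(A+c_H+\frac{s^2}2\Bigr)+\frac{r_n}{\sigma_n},\notag\\
\beta(\mathrm{GLRT},u)&=\beta(\mathrm{BT2},u)-\gamma_H\frac{\phi(s)}{\sigma_n}
+\frac{r_n}{\sigma_n}.\notag
\end{align}
Under \textbf{C} we have $\gamma_H>0$.

\noindent{\rm(ii)} Every sequence of tests $\psi_n$ of size at most
$\varepsilon_n(1+o(1))$ satisfies
$$
\sqrt{2\pi}\,\sigma_n\Delta(\psi_n)\ \ge\ A-\tfrac12\ln A+c_H+r_n,
$$
and the BT3 satisfies this relation with equality.

\noindent{\rm(iii)} For the four other tests,
\begin{gather*}
\sqrt{2\pi}\,\sigma_n\Delta(\mathrm{BT2})=A+c_H+r_n,\qquad
\sqrt{2\pi}\,\sigma_n\Delta(\mathrm{GLRT})=A+c_H+\gamma_H+r_n,\\
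\Delta(\mathrm{WT})\to1,\qquad\Delta(\mathrm{BT1})\to1 .
\end{gather*}
\end{theorem}

Under \textbf{S} the bounded term is not identified, so the theorem does not
separate the GLRT from the BT2 in that case. It separates both from the BT3,
since $A\to\infty$. The theorem also applies to the limit powers of
\cite{DKY}.

\begin{corollary}
For each $\varepsilon$ take the tests in $\mathcal K_\varepsilon$, and let
first $n\to\infty$ and then $\varepsilon\to0$. The statements of
Theorem~\ref{T1} hold for the upper and lower limits in $n$ of the powers and
shortcomings, with $L=\ln(1/\varepsilon)$, with $\sigma_n$ and $A$ replaced by
the explicit expressions in \eqref{sA}, and with
$s=(Iu^{2H}-L)/\sqrt{Ju^{2H}}$.
\end{corollary}

\begin{proof}
For fixed $\varepsilon$ and $u$, the quantities $\sigma_n$, $A$ and $s(u)$
converge to these expressions by Lemma~\ref{Ldet}. Given any
$\varepsilon_k\to0$ and $u_k>0$, choose an increasing sequence
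$n_k\ge k\ln(1/\varepsilon_k)$ such that $u_k\in\mathbb U_{n_k}$ and such that
these quantities, the size, and the power or shortcoming under consideration
are within $\varepsilon_k^2$ of the relevant limits. Then apply
Theorem~\ref{T1} along $n_k$.
\end{proof}

The corollary ranks the tests for all sufficiently small levels, but not at a
prescribed level such as $0.05$. The next result has no such restriction. The
limit power functions of \cite{DKY} can be written as
$\beta_\psi(u)=\Ex[\psi Z(u)]$, where for the GLRT, WT, BT1 and BT2 the
variable $\psi$ is the indicator of, respectively,
\begin{equation}\label{lim}
\sup_{[0,\infty)}Z>h_\varepsilon,\quad
\sup_{[0,g_\varepsilon]}Z<\sup_{[g_\varepsilon,\infty)}Z,\quad
\int_0^\infty(u-k_\varepsilon)Z\dd u>0,\quad
\int_0^\infty Z\dd u>m_\varepsilon .
\end{equation}
The thresholds solve $\Ex\psi=\varepsilon$, and it is understood that
$h_\varepsilon>1$ and $g_\varepsilon>0$.

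\begin{theorem}\label{T2}
Let \textbf{C} or \textbf{S} hold and let $\Ex\psi=\varepsilon\in(0,1)$. If
$\psi$ corresponds to the GLRT, the WT or the BT1, then there is a sequence in
$\mathcal K_\varepsilon$ whose power converges to a function $\beta$ with
$\beta\ge\beta_\psi$ on $(0,\infty)$ and $\beta>\beta_\psi$ on an interval. If
$\psi$ corresponds to the BT2, no such sequence exists.
\end{theorem}

\section{Small levels}

In this section we prove Theorem~\ref{T1}, treating the two singularities
together. The letters $c,C$ denote positive constants which may change from
line to line, and $n$ is large. For random variables, $\|\cdot\|_k$ is the
$L^k$ norm.

We use two facts on Poisson integrals. Let $N$ have intensity $n\mu$, let
$\tilde N$ be the centered process, and let $f$ be bounded, with
$\varsigma^2=n\int f^2\mu\dd t>0$. The exponential formula and the inequality
$e^z-1-z\le z^2e^{|z|}/2$ give
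\begin{equation}\label{mom}
\Ex\exp\Bigl\{\frac{\theta\int f\dd\tilde N}{\|f\|_\infty+\varsigma}\Bigr\}
\le C_\theta\quad(\theta\in\mathbb R),\qquad
\Bigl\|\int f\dd\tilde N\Bigr\|_k\le C_k(\|f\|_\infty+\varsigma).
\end{equation}
Moreover,
\begin{equation}\label{BE}
\Bigl|\Pb\Bigl(\int f\dd\tilde N\le\varsigma z\Bigr)-\Phi(z)\Bigr|
\le\frac{C\|f\|_\infty}{\varsigma(1+|z|)^3}.
\end{equation}
Indeed, for a sum of $m$ i.i.d.\ centered variables $\xi_i$ with total
variance $\varsigma^2$, Nagaev's inequality \cite[Chapter V]{Pe} bounds the
left-hand side by $Cm\Ex|\xi_1|^3\varsigma^{-3}(1+|z|)^{-3}$. If we split $N$
into $m$ i.i.d.\ Poisson processes and let $m\to\infty$, then
$m\Ex|\xi_1|^3\to n\int|f|^3\mu\dd t\le\|f\|_\infty\varsigma^2$.

\subsection{Likelihood ratio}

\begin{lemma}\label{Ldet}
{\rm(a)} For $u,v,v'\in\UU$ we have
$\|\lambda_u-\lambda_v\|_\infty\le C(\varphi_n|u-v|)^\kappa$ and
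\begin{gather*}
K(u,v)\asymp n\int_0^\tau(\lambda_u-\lambda_v)^2\dd t\asymp|u-v|^{2H},\qquad
|\sigma(u)-\sigma(v)|\le C|u-v|^H,\\
|K(u,v)-K(u,v')|\le C|v-v'|^H\bigl(|u-v|+|u-v'|\bigr)^H .
\end{gather*}
{\rm(b)} There is $I_0>0$ such that, as $\varphi_nu\to0$,
$$
K(u)\sim Iu^{2H},\quad K'(u)\sim2HIu^{2H-1},\quad\sigma^2(u)\sim Ju^{2H},\quad
K(0,u)\sim I_0u^{2H},
$$
and $K'(v)/K'(u)=1+O(|v/u-1|^c)$ for $|v-u|\le u/2$.
\end{lemma}

\begin{proof}
(a) Note that $n\varphi_n^{2H}$ is constant, and put $\delta=\varphi_n|u-v|$.
The bound for the supremum norm is clear. Under \textbf{C}, the integral
$\int(\lambda_u-\lambda_v)^2\dd t$ lies between $a^2\delta^{2H}\int_0^1\chi^2$
and $a^2\delta^{2H}\int_{\mathbb R}\chi^2$. Under \textbf{S} it equals
$(\lambda_+-\lambda_-)^2\delta+O(\delta^2)$, and as a function of the two
values of $\vartheta$ it is continuous and positive off the diagonal. The
remaining bounds follow by the triangle and Cauchy--Schwarz inequalities,
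because on compact subsets of $(0,\infty)^2$ we have $F(x,y)\asymp(x-y)^2$ and
$|\partial_yF|\le C|x-y|$, and $\sqrt x\ln(x/y)$ is Lipschitz.

(b) Under \textbf{C}, substitute $t=\vartheta_1+\varphi_nuy$. Dominated
convergence, with majorant $C\chi^2$, gives the asymptotics of $K(u)$,
$\sigma^2(u)$ and $K(0,u)$. By Fubini's theorem
$K'(u)=n\int\dot\lambda_u\ell_u\dd t$, where
$\dot\lambda_u=\partial_u\lambda_u$. The same substitution, with majorant
$C|y-1|^{\kappa-1}|\chi(y)|$, shows that $K'(u)/u^{2H-1}$ has a limit, and
integration identifies it. By scaling,
\begin{align*}
|K'(u)-K'(v)|&\le n\|\ell_u\|_\infty\int|\dot\lambda_u-\dot\lambda_v|\dd t
+Cn\int|\dot\lambda_v|\,|\lambda_u-\lambda_v|\dd t\\
&\le Cu^\kappa|u-v|^\kappa+C|u-v|^{2\kappa},
\end{align*}
which gives the last assertion.

Under \textbf{S}, let $\delta=\varphi_nu$ and $\vartheta=\vartheta_1+\delta$.
Between the two jump points,
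$(\lambda_u,\lambda_0)=(\lambda_-,\lambda_+)+O(\delta)$, and elsewhere
$\lambda_u-\lambda_0=O(\delta)$. This gives the asymptotics of $K(u)$,
$\sigma^2(u)$ and $K(0,u)$. Furthermore,
$$
\lambda_+K'(u)=F\bigl(\lambda_-,\lambda(t_*+\delta)\bigr)
-F\bigl(\lambda_+,\lambda(t_*+\delta)\bigr)
-\int_{-\vartheta}^{\tau-\vartheta}\!\lambda'(y)
\ln\frac{\lambda(y)}{\lambda(y+\delta)}\dd y .
$$
This tends to $\lambda_+I$ as $\delta\to0$. It is Lipschitz in $\delta$,
because $\ln\lambda$ has bounded variation.
\end{proof}

By (a), the root $\bar u$ exists and $\bar u^{2H}\asymp L$, so
$\varphi_n\bar u\to0$. Then (b) gives \eqref{sA} and
$D\asymp\bar uL^{-1/2}$.

We call $u$ \emph{central} if $|x(u)|\le L^{1/8}$, and \emph{outer} otherwise.
For central $u$ we have $u/\bar u=1+O(L^{-3/8})$, and therefore
\begin{equation}\label{cen}
\sigma(u)=\sigma_n\bigl(1+O(L^{-3/16})\bigr),\qquad
s(u)=x(u)\bigl(1+O(L^{-c})\bigr).
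\end{equation}
Put $B=B(u)=L+u^{2H}$. For outer $u$,
\begin{equation}\label{out}
|K(u)-L|\ge cL^{-3/8}B\ge cB^{5/8},\qquad |s(u)|\ge cB^{1/8}.
\end{equation}
Indeed, if $u\ge C\bar u$ with $C$ large, then $K(u)\ge cu^{2H}\ge2L$. On
$[0,C\bar u]$ the function $K$ increases, and $|K-L|\sim\sigma_nL^{1/8}$ at
the ends of the central interval. A quantity is called \emph{negligible} if it
is $O(B^{-k})$ for every $k$, uniformly in $u$. Its integral over $\UU$ is
then $O(L^{-k})$ for every $k$.

Divide $\UU$ into closed intervals of lengths between $\frac12$ and $1$,
called cells. Put
$$
\xi(v)=\int\ln\lambda_v\dd\tilde N,\qquad
\omega(\mathcal I)=\sup_{v,v'\in\mathcal I}|\xi(v)-\xi(v')| .
$$
When the true law is $\Pb_u$, we write
\begin{equation}\label{zeta}
\zeta(v)=\frac{Z_n(v)}{Z_n(u)}=\exp\{\xi(v)-\xi(u)-K(u,v)\}.
\end{equation}
The following lemma is a variant of the estimates of Ibragimov and Khasminskii
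\cite{IH}.

\begin{lemma}\label{Ltail}
{\rm(a)} If $N$ has intensity $n\mu$ with $\mu\le C$, then
$\Ex e^{\theta\omega(\mathcal I)}\le C_\theta$ for every cell $\mathcal I$ and
every $\theta>0$.

\noindent{\rm(b)} There is $c_0>0$ such that
$\Xi=\sup_ve^{c_0|v-u|}\zeta(v)$ satisfies $\Ex_u\Xi^{1/4}\le C$ for all $u$.
\end{lemma}

\begin{proof}
(a) Under \textbf{S}, for $v,v'\in\mathcal I$,
$$
|\ln\lambda_v-\ln\lambda_{v'}|\le f
=C\bigl(\varphi_n+\1_{t_*+\vartheta_1+\varphi_n\mathcal I}\bigr).
$$
Since $f\le C$ and $n\int f\dd t\le C$, we have
$\omega\le\int f\dd\tilde N+C$, and \eqref{mom} applies.

Under \textbf{C}, the process $\xi$ is continuous. Hence
$\omega\le2\sum_{k\ge0}\max_i|d_{k,i}|$, where the $d_{k,i}$ are the
increments of $\xi$ over the $2^k$ dyadic subintervals of $\mathcal I$. For
these increments $\|f\|_\infty+\varsigma\le C2^{-k\kappa}$. H\"older's
inequality with weights $\pi_k=(1-2^{-\kappa})2^{-k\kappa}$ and \eqref{mom}
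give
$$
\Ex e^{\theta\omega}\le\prod_k\Bigl(\sum_i\Ex e^{2\theta|d_{k,i}|/\pi_k}
\Bigr)^{\pi_k}\le\prod_k(2^kC_\theta)^{\pi_k}<\infty .
$$

(b) Let $\mathcal I$ be at distance $d$ from $u$, and let $v$ minimize
$K(u,\cdot)$ on $\mathcal I$. Then
$\sup_{\mathcal I}\zeta\le\zeta(v)e^{\omega(\mathcal I)}$ and
$$
\Ex_u\zeta(v)^{1/2}=\exp\Bigl\{-\frac n2\int\bigl(\sqrt{\lambda_v}
-\sqrt{\lambda_u}\bigr)^2\dd t\Bigr\}\le e^{-cd^{2H}} .
$$
Since $2H\ge1$, the Cauchy--Schwarz inequality gives
$\Ex_u\sup_{\mathcal I}\zeta^{1/4}\le Ce^{-cd}$. Summing over the cells proves
the claim for small $c_0$.
\end{proof}

\subsection{Neyman--Pearson test}

\begin{proposition}
The expansion \eqref{env} holds.
\end{proposition}

\begin{proof}
A test of size at most $\varepsilon_n$ has power at most
$e^t\varepsilon_n+\Ex_0(Z_n(u)-e^t)^+$ for every $t$, with equality for the
Neyman--Pearson test and its threshold $e^t$. Hence
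\begin{equation}\label{dual}
\beta_n^*(u)=\min_t\Bigl\{e^{t-L}
+\int_0^\infty e^{-y}\,\Pb_u\bigl(Y(u)>t+y\bigr)\dd y\Bigr\}.
\end{equation}

Let $u$ be central and write $e^{t-L}=z/\sigma_n$. The integral lies in
$[0,1]$ and decreases in $z$. So restricting $z$ to
$[\sigma_n^{-1},2\sigma_n]$ changes the minimum by at most $\sigma_n^{-2}$. We
have $\|\ell_u\|_\infty\le C(\varphi_n\bar u)^\kappa=r_n$. By \eqref{BE},
\eqref{cen} and Taylor's formula, on the restricted range the expression in
braces equals
$$
\Phi(s)+\frac1{\sigma_n}\Bigl\{z+\phi(s)\Bigl(\ln\frac{\sigma_n}z-1\Bigr)
\Bigr\}+\frac{r_n}{\sigma_n}.
$$
The last braces have minimum $\phi(s)\ln(\sigma_n/\phi(s))$ over $z>0$,
attained at $z=\phi(s)$. If $\phi(s)<\sigma_n^{-1}$, both this minimum and the
restricted one are $o(1)$. This proves \eqref{env} for central $u$.

Let $u$ be outer. By \eqref{mom}, $\|Y(u)-K(u)\|_k\le C_kB^{1/2}$. By
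\eqref{out}, the event $|Y(u)-K(u)|>|K(u)-L|/2$ therefore has negligible
probability. If $K(u)>L$, use the test $\1_{\{Y(u)>L\}}$, whose size is at
most $\varepsilon_n$. If $K(u)<L$, take $t=(K(u)+L)/2$ in \eqref{dual}. In
both cases $\beta_n^*(u)-\1_{\{K(u)>L\}}$ is negligible, and \eqref{env}
follows from \eqref{out}.
\end{proof}

\subsection{GLRT and Bayes tests BT2, BT3}

To each of these tests we attach a weight $w$ and a statistic $T$. For the
GLRT, $w=1$ and $T=\ln\sup Z_n$. For the BT2 and the BT3,
$T=\ln\int wZ_n\dd u$, with $w=p_n$ and $w=\cosh^{-A}x(\cdot)$ respectively.
In all cases
\begin{equation}\label{w}
w\le C,\qquad\frac{w(v)}{w(u)}\le Ce^{A|v-u|/D},\qquad
|\ln w(u)|\le C+A|x(u)|\le CAL^{-1/2}B,
\end{equation}
and $A/D\to0$. Put
$$
M_u=\sup_v\zeta(v),\qquad S_u=\int_{\UU}\frac{w(v)}{w(u)}\zeta(v)\dd v .
$$
Let $(\eta,G)=(\ln M_u,M_u/S_u)$ for the GLRT, and $(\eta,G)=(\ln S_u,1)$ for
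the two Bayes tests. Then
\begin{equation}\label{T}
T=Y(u)+\ln w(u)+\eta,\qquad G=e^T\Big/\int_{\UU}wZ_n\dd v .
\end{equation}

\begin{lemma}\label{Lloc}
Under $\Pb_u$, all moments of $\ln M_u$, $\ln S_u$ and $G$ are bounded
uniformly in $n$ and $u$, and $\Ex_uG\ge c$. Under \textbf{C}, uniformly in
central $u$,
$$
(\Ex_u\eta,\Ex_uG)\to(\bar\eta,\bar G)=
\begin{cases}
\bigl(\Ex\ln M,\ \Ex(M/S)\bigr)&\text{for the GLRT},\\
(\Ex\ln S,\ 1)&\text{for the BT2 and the BT3},
\end{cases}
$$
and $\gamma_H>0$.
\end{lemma}

\begin{proof}
We have $1\le M_u\le\Xi$ and $ce^{-\omega(\mathcal I_0)}\le S_u\le C\Xi$,
where $\mathcal I_0$ is a cell containing $u$. This bounds the moments of the
logarithms, and Jensen's inequality gives $\Ex_uG\ge c$. For the GLRT, suppose
that $M_u=\sup_{\mathcal I}\zeta$ for a cell $\mathcal I$ at distance $d$ from
$u$. This event implies $\Xi\ge e^{c_0d}$, so its probability is at most
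$Ce^{-cd}$. On it, by \eqref{zeta} and Lemma~\ref{Ldet}(a),
$$
G\le2\exp\{\omega(\mathcal I)+C(1+d)^H\}.
$$
Since $H<1$, the Cauchy--Schwarz inequality and summation over the cells bound
every moment of $G$.

Assume \textbf{C} and take any sequence of central points $u$. Then
$u\to\infty$ and $\varphi_nu\to0$. The substitution
$t=\vartheta_1+\varphi_n(u+y)$ and dominated convergence give, for fixed
$v,v'\in\mathbb R$,
$$
\Ex_u\bigl(\xi(u+v)-\xi(u+v')\bigr)^2\to|v-v'|^{2H},\qquad
K(u,u+v)\to\tfrac12|v|^{2H}.
$$
The second convergence is locally uniform by Lemma~\ref{Ldet}(a). The
integrands of the increments of $\xi$ tend to zero uniformly, so by \eqref{BE}
the finite-dimensional distributions of $\xi(u+\cdot)-\xi(u)$ converge to
those of $W^H$. The second moments above are at most $C|v-v'|^{2H}$ with
$2H>1$, which gives tightness on compact intervals. Also $w(u+v)/w(u)\to1$
locally uniformly, and Lemma~\ref{Ltail}(b) controls large $|v|$. Hence
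$(M_u,S_u)\Longrightarrow(M,S)$, and the expectations converge by uniform
integrability.

Every smooth compactly supported $f$ with $f(0)=0$ belongs to the
Cameron--Martin space of $W^H$. This follows from the spectral representation
of $W^H$, since $f(u)=\int(e^{iuz}-1)\hat f(z)\dd z$ with
$\int|\hat f(z)|^2|z|^{2H+1}\dd z<\infty$. Take such an $f$ with a unique
maximum at $1$. If $M/S$ were a.s.\ constant, then by equivalence of measures
the ratios $\sup(Ze^{kf})/\int Ze^{kf}\dd u$, $k\in\mathbb N$, would a.s.\ all
equal that constant. But they tend to infinity by dominated convergence. So
Jensen's inequality is strict, that is, $\gamma_H>0$.
\end{proof}

Under \textbf{S} we put $\bar\eta=0$ and $\bar G=1$.

The next lemma is the main step. It shows that $Y(u)$ and $(\eta,G)$ behave as
if they were independent, even on events of probability of order
$1/\sigma_n$.

\begin{lemma}\label{Lkey}
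Uniformly in $|t-L|\le\ln^2L$ and $u>0$, with $s=s(u)$,
\begin{equation}\label{pow}
\Pb_u(T>t)=\Phi(s)+\frac{\phi(s)}{\sigma_n}\bigl(L-t+\ln w(u)+\bar\eta\bigr)
+\frac{r_n}{\sigma_n}.
\end{equation}
For central $u$ and $0<y\le\ln^2L$,
\begin{equation}\label{win}
\Ex_u\bigl[G\1_{\{t<T\le t+y\}}\bigr]
=\frac1{\sigma_n}\Bigl(y\,\phi(s)\,\Ex_uG+\frac{r_n}{1+s^2}\Bigr).
\end{equation}
For outer $u$, the quantity $\Ex_u[Ge^{t-T}\1_{\{T>t\}}]$ is negligible.
\end{lemma}

\begin{proof}
Let $u$ be outer. By \eqref{out} and \eqref{w}, $\ln w(u)=o(|K(u)-L|)$, while
$\|Y(u)-K(u)+\eta\|_k\le C_kB^{1/2}$. So outside an event of negligible
probability, $T-t$ has the sign of $K(u)-L$ and modulus at least $cB^{5/8}$.
Both assertions for outer $u$ follow. From now on $u$ is central.

\emph{Step 1: localization of $(\eta,G)$.} Put $R=\bar u^{1/2}$,
$V=R^{(1-H)/2}$ and $\delta=3V^{-1/2}$. Note that $V\ge L^c$. Let $t_u$ be the
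singular point of $\lambda_u$, and let
$\mathcal N=\{z\in[0,\tau]:|z-t_u|\le R\varphi_n\}$. Split the Poisson
integrals into the independent parts coming from $\mathcal N$ and from its
complement:
$$
\xi=\xi'+\xi'',\qquad Y(u)-K(u)=Y'+Y''.
$$
Let $\mathcal F$ be the $\sigma$-algebra generated by the restriction of $N$
to $\mathcal N$.

For $z\notin\mathcal N$ and $|v-u|\le V$ we have
$|\partial_v\ln\lambda_v(z)|\le C\varphi_n|z-t_u|^{\kappa-1}$ in both models.
For this integrand, both $\|f\|_\infty$ and $\varsigma$ are at most
$CR^{H-1}$. Integrating in $v$ and using \eqref{mom}, we obtain
$$
\Bigl\|\sup_{|v-u|\le V}|\xi''(v)-\xi''(u)|\Bigr\|_k\le C_kVR^{H-1}=C_k/V .
$$
Thus, outside an event of negligible probability, this supremum is at most
$V^{-1/2}$, and moreover $\Xi\le e^{c_0V/4}$ and $S_u\ge1/V$. In that case the
points with $|v-u|>V$ do not affect $M_u$, and they contribute at most
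$CVe^{-c_0V/4}S_u$ to $S_u$.

Define $(\eta',G')$ like $(\eta,G)$, but with $\xi'$ in place of $\xi$ in
\eqref{zeta} and with $v$ restricted to $|v-u|\le V$. Then truncate both
variables to $[-L,L]$. They are $\mathcal F$-measurable, and by
Lemma~\ref{Lloc}
\begin{equation}\label{app}
|\eta-\eta'|\le\delta,\qquad|\ln G-\ln G'|\le\delta
\end{equation}
outside an event of negligible probability. In particular, all their moments
are bounded, and their means differ from $\Ex_u\eta$ and $\Ex_uG$ by
$O(\delta)$.

\emph{Step 2: normal approximation of $Y''$.} Put
$b_n=(\varphi_n\bar u)^\kappa$, so that $\|\ell_u\|_\infty\le Cb_n$. The
variance of $Y'$ is at most
$$
CnR\varphi_nb_n^2\le C\sigma_n^2/R\le C\sigma_n^2L^{-1/4}.
$$
Hence $\|Y'\|_k\le C_k\sigma_nL^{-1/8}$, and the standard deviation of $Y''$
is $\sigma''=\sigma(u)(1+O(L^{-1/4}))$.

Let $t'=t-\ln w(u)$. By \eqref{w}, $|t'-L|\le L^{1/7}$. Let $\Gamma,a_1,a_2$
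be $\mathcal F$-measurable, with $\|\Gamma\|_k\le C_k$ and
$\|a_i\|_k\le C_k\ln^2L$ for all $k$. Put
$$
z_i=\frac{t'+a_i-K(u)-Y'}{\sigma''},\qquad\theta=|z_1+s|+|z_2+s| .
$$
Since $K(u)=L+s\sigma(u)$ and $|s|\le2L^{1/8}$, we have
$\|\theta\|_k\le C_kL^{-1/8}$. For $z$ between $z_1$ and $z_2$,
$$
\frac1{(1+|z|)^3}\le\frac{(1+\theta)^2}{1+s^2},\qquad
|\phi(z)-\phi(s)|\le\frac{C\theta(1+\theta)^2}{1+s^2}.
$$
Apply \eqref{BE} to $Y''$, conditionally on $\mathcal F$, at $z_1$ and $z_2$.
The difference of the two conditional distribution functions is
$$
\frac{a_2-a_1}{\sigma''}\,\phi(s)
+O\Bigl(\frac{(1+\theta)^2(b_n+\theta|a_2-a_1|)}{\sigma_n(1+s^2)}\Bigr).
$$
Multiplying by $\Gamma$, taking expectations and using \eqref{cen}, we get
\begin{equation}\label{core}
\Ex_u\Bigl[\Gamma\bigl(\1_{\{Y(u)>t'+a_1\}}-\1_{\{Y(u)>t'+a_2\}}\bigr)\Bigr]
=\frac{\phi(s)}{\sigma_n}\Ex_u[\Gamma(a_2-a_1)]
+\frac{O(b_n+L^{-1/9})}{\sigma_n(1+s^2)}.
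\end{equation}

\emph{Step 3: conclusion.} By \eqref{T} and \eqref{app}, up to negligible
terms the left-hand side of \eqref{win} lies between the two values of
\eqref{core} obtained with
$$
\Gamma=e^{\pm\delta}G',\qquad a_1=-\eta'\mp\delta,\qquad a_2=y-\eta'\pm\delta .
$$
As $b_n=r_n$ and $\delta\ln^2L\to0$, this proves \eqref{win}. In the same way,
the choice $\Gamma=1$, $a_1=-\eta'\mp\delta$, $a_2=0$ gives
$$
\Pb_u(T>t)=\Pb_u(Y(u)>t')+\frac{\phi(s)\Ex_u\eta+r_n}{\sigma_n}.
$$
Finally, by \eqref{BE}, \eqref{cen} and Taylor's formula,
$$
\Pb_u(Y(u)>t')=\Phi\Bigl(s+\frac{L-t'}{\sigma(u)}\Bigr)+\frac{r_n}{\sigma_n}
=\Phi(s)+\frac{\phi(s)(L-t')+r_n}{\sigma_n}.
$$
Together with Lemma~\ref{Lloc}, this yields \eqref{pow}.
\end{proof}

Let $W_n=1$ for the GLRT and the BT2, and $W_n=A^{-1/2}$ for the BT3.

\begin{proposition}\label{Pthr}
If the test based on $T$ has size $\varepsilon_n(1+o(1))$, then its threshold
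is
$$
t_n=L+\ln\frac{DW_n\bar G}{\sigma_n}+r_n .
$$
\end{proposition}

\begin{proof}
By \eqref{T}, $1=Ge^{-T}\int wZ_n\dd u$. Therefore
$$
\Pb_0(T>t)=e^{-t}\int_{\UU}w(u)\,\Ex_u\bigl[Ge^{t-T}\1_{\{T>t\}}\bigr]\dd u .
$$
Let $|t-L|\le\ln^2L$. The outer points contribute $O(L^{-k})$ to the integral,
for every $k$. For central points we use the identity
$$
e^{t-T}\1_{\{T>t\}}=\int_0^\infty e^{-y}\1_{\{t<T\le t+y\}}\dd y,
$$
in which the range $y>\ln^2L$ is negligible. By \eqref{win}, the expectation
under the integral sign equals
$\sigma_n^{-1}\bigl(\phi(s)\Ex_uG+r_n/(1+s^2)\bigr)$.

By \eqref{cen} and dominated convergence, the integrals over the central
interval satisfy
$$
\int w\,\phi(s)\dd u\sim DW_n,\qquad\int\frac{w\dd u}{1+s^2}=O(DW_n).
$$
For the BT3 we use here the variable $\sqrt A\,x$ and the bound
$\ln\cosh x\ge c\min(x^2,|x|)$. Under \textbf{C} we conclude that
\begin{equation}\label{size}
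\Pb_0(T>t)=\frac{DW_n\bar G}{\sigma_n}\,e^{-t+r_n}.
\end{equation}
Under \textbf{S} we have obtained the upper bound in \eqref{size}. For the
lower bound, keep only $|x(u)|\le1$ and the event $\{t<T\le t+y_0\}$. By
\eqref{win}, the expectation is then at least $e^{-y_0}(cy_0-C)/\sigma_n$, and
it suffices to fix $y_0$ large.

Since $\ln(DW_n/\sigma_n)=O(\ln L)$ and $\Pb_0(T>t)$ is monotone in $t$, the
assertion follows from \eqref{size}. Randomization is immaterial here and in
\eqref{pow}, because the test lies between $\1_{\{T>t_n\}}$ and
$\1_{\{T>t_n-1/L\}}$.
\end{proof}

For the GLRT under \textbf{C}, the constant $\bar G$ is, up to a scale factor,
the Pickands constant in the form of Dieker and Yakir \cite{DiY}. The analogue
of \eqref{size} for the Gaussian limit process is due to H\"usler and
Piterbarg \cite{HP}.

We now insert $t_n$ in \eqref{pow} and subtract the result from \eqref{env}.
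For each of the three tests,
\begin{equation}\label{gen}
\beta_n^*(u)-\beta(\psi_n,u)=\frac{\phi(s)}{\sigma_n}
\Bigl(A+\ln\frac{W_n}{w(u)}+\frac{s^2}2+\frac{\ln(2\pi)}2+\ln\bar G-\bar\eta
\Bigr)+\frac{r_n}{\sigma_n}.
\end{equation}
Under \textbf{C}, the sum of the last three terms in parentheses is $c_H$ for
the Bayes tests and $c_H+\gamma_H$ for the GLRT. For the BT2, $\ln w$ is
bounded and tends to zero uniformly on the central interval. This completes
the proof of part (i) of Theorem~\ref{T1}.

For $\alpha\ge1$, the function $e^{-y}(\alpha+y)$, $y\ge0$, is maximal at
$y=0$. Since $s(\bar u)=0$, the first two formulas of part (iii) follow.

\begin{proposition}
Part {\rm(ii)} of Theorem~\ref{T1} holds.
\end{proposition}

\begin{proof}
Put $A'=A-\frac12\ln A+c_H$ and $x=x(u)$. By \eqref{gen},
$$
\sqrt{2\pi}\,\sigma_n\bigl[\beta_n^*(u)-\beta(\mathrm{BT3},u)\bigr]=q(u)+r_n,
\qquad q(u)=e^{-s^2/2}\Bigl(A'+\frac{s^2}2+A\ln\cosh x\Bigr).
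$$
For outer $u$, $q(u)$ is negligible. For central $u$, \eqref{cen} gives
$A's^2\le Ax^2\le(A+1)s^2$ and $s^2\le2x^2$. Recall also that
$$
x^2/2-x^4/12\le\ln\cosh x\le x^2/2 .
$$
On the one hand, these inequalities give
$$
q(u)\le\sup_{y\ge0}e^{-y}\bigl(A'+(A+2)y\bigr)=(A+2)e^{A'/(A+2)-1}
=A'+O\Bigl(\frac{\ln^2A}A\Bigr).
$$
As $q(\bar u)=A'$, the assertion on the BT3 is proved. On the other hand,
$$
q(u)\ge(1-s^2/2)(A'+A\ln\cosh x)\ge A'-Ax^4 .
$$
Let $\pi$ be the probability measure on $\UU$ with density proportional to
$\cosh^{-A}x(u)$. It gives mass $O(L^{-k})$ to the outer points, and
$\int x^4\dd\pi=O(A^{-2})$. Hence $\int q\dd\pi\ge A'-o(1)$.

Given $\psi_n$, take the BT3 of size exactly
$\max(\varepsilon_n,\Ex_0\psi_n)$. By the Neyman--Pearson lemma it is most
powerful against the mixture $\int\Pb_u\,\pi(\mathrm du)$. Consequently,
$$
\Delta(\psi_n)\ge\int\bigl[\beta_n^*-\beta(\psi_n,\cdot)\bigr]\dd\pi
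\ge\int\bigl[\beta_n^*-\beta(\mathrm{BT3},\cdot)\bigr]\dd\pi
\ge\frac{A'+r_n}{\sqrt{2\pi}\,\sigma_n},
$$
which is the required bound.
\end{proof}

\subsection{Wald test and Bayes test BT1}

The following statement completes the proof of Theorem~\ref{T1}.

\begin{proposition}
We have $\Delta(\mathrm{WT})\to1$ and $\Delta(\mathrm{BT1})\to1$.
\end{proposition}

\begin{proof}
We show that the thresholds exceed $\bar u$ by a fixed factor. Fix a small
$\delta>0$ and put $v=\bar u/(1-3\delta)$. Let $\mathbf Q$ be the law under
which $N$ has intensity $n\mu$, where
$\mu=(1-10\delta)\lambda_v+10\delta\lambda_0$. By convexity of $F(\cdot,y)$,
its Kullback--Leibler divergence from $\Pb_0$ satisfies
$$
\mathrm{KL}\le(1-10\delta)K(v)\le\frac{1-10\delta}{1-6\delta}\,L\,(1+o(1)).
$$
For any event $E$ we have
$\mathbf Q(E)\ln(1/\Pb_0(E))\le\mathrm{KL}+\ln2$. Thus
\begin{equation}\label{ent}
\mathbf Q(E_n)\to1\quad\text{implies}\quad\Pb_0(E_n)/\varepsilon_n\to\infty .
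\end{equation}

Under $\mathbf Q$ we can write $Y(u)-Y(v)=\xi(u)-\xi(v)+m(u)$, where
$$
m(u)=-(1-10\delta)K(v,u)+10\delta\bigl(K(0,v)-K(0,u)\bigr).
$$
For $u=(1-y)v$ with $\delta\le y\le1$, Lemma~\ref{Ldet} gives
$$
m(u)\le v^{2H}\bigl(-cy^{2H}+C\delta y+o(1)\bigr),
$$
with $c,C$ independent of $\delta$. Here
$\delta y\le\delta^{2-2H}y^{2H}$ and $H<1$. So if $\delta$ is small enough,
$m(u)\le-c_\delta L$ on $[0,(1-\delta)v]$ for some $c_\delta>0$. On $[v-1,v]$
we have $m(u)=o(L)$.

The interval $[0,v]$ meets $O(L)$ cells, and
$\|\xi(u)-\xi(v)\|_4\le CL^{1/2}$ on it. A union bound and
Lemma~\ref{Ltail}(a) show that $L^{-1}\sup_{u\le v}|\xi(u)-\xi(v)|\to0$ in
$\mathbf Q$-probability. Hence, with $\mathbf Q$-probability tending to $1$,
$$
\sup_{[0,(1-\delta)v]}Z_n\le e^{-c_\delta L/2}\inf_{[v-1,v]}Z_n .
$$
On this event $\hat u_n\ge(1-\delta)v$, and the posterior mass of
$[0,(1-\delta)v]$ is at most $Cve^{-c_\delta L/2}$. So both $\hat u_n$ and
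$\tilde u_n$ exceed $(1-\frac32\delta)v$. By \eqref{ent}, both thresholds are
at least $(1-\frac32\delta)v$.

Now take $u=(1-2\delta)v$. Then $u/\bar u$ is a constant greater than $1$, so
$\beta_n^*(u)\to1$ by \eqref{env}. But under $\Pb_u$ the quantities
$|\hat u_n-u|\le c_0^{-1}\ln\Xi$ and $|\tilde u_n-u|\le C\Xi/S_u$ (with
$w=p_n$) are bounded in probability. So both powers at $u$ tend to zero.
\end{proof}

\section{Fixed level}

In this section we prove Theorem~\ref{T2}. The process $Z$ is considered on
$[0,\infty)$, and a \emph{limit test} is a $\sigma(Z)$-measurable variable
with values in $[0,1]$.

\subsection{Limit problem}

\begin{lemma}\label{Ltr}
A function on $[0,\infty)$ is a pointwise limit of power functions
$\beta(\psi_n,\cdot)$ if and only if it equals $\beta_\psi$ for a limit test
$\psi$. All such functions are continuous.
\end{lemma}

\begin{proof}
If experiments converge to a dominated experiment, then every pointwise limit
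of power functions is a power function of the limit experiment
\cite[Theorem 15.1]{vdV}. This is the ``only if'' part.

Conversely, approximate $\psi$ almost surely by continuous $[0,1]$-valued
functions $\psi^{(k)}$ of finitely many values of $Z$. Since $\Ex Z(u)=1$, the
variables $Z_n(u)$ are uniformly integrable under $\Pb_0$, and
$$
\Ex_u\psi^{(k)}(Z_n)=\Ex_0\bigl[\psi^{(k)}(Z_n)Z_n(u)\bigr]
\to\beta_{\psi^{(k)}}(u).
$$
If $k=k(n)$ grows slowly enough, the powers converge to $\beta_\psi(u)$ at all
rational $u\ge0$. By Pinsker's inequality and Lemma~\ref{Ldet}(a), every power
function satisfies $|\beta(u)-\beta(v)|\le C|u-v|^H$. So do the limits
$\beta_{\psi^{(k)}}$ and $\beta_\psi$, and the convergence extends to all $u$.
\end{proof}

The assertion on the BT2 now follows from the usual generalized Bayes
argument. Let $\mathcal R=\int_0^\infty Z\dd u$ and
$\psi=\1_{\{\mathcal R>m_\varepsilon\}}$, and let $\psi'$ be a limit test of
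the same size. Taking expectations in
$(1-\psi')(\mathcal R-m_\varepsilon)\ge(1-\psi)(\mathcal R-m_\varepsilon)$, we
obtain
$$
\int_0^\infty(1-\beta_{\psi'})\dd u\ge\int_0^\infty(1-\beta_\psi)\dd u .
$$
The right-hand side is at most $m_\varepsilon$. Hence
$\beta_{\psi'}\ge\beta_\psi$ forces $\beta_{\psi'}=\beta_\psi$.

For the other tests, we move a part of the critical region.

\begin{lemma}\label{Lex}
Let $\psi$ be a limit test and $\mathcal G\subset\sigma(Z)$ a
$\sigma$-algebra. Let $E_0\subset\{\psi=0\}$ and
$E_1,\dots,E_m\subset\{\psi=1\}$ be events in $\sigma(Z)$. Put
$$
q_i=\Pb(E_i\mid\mathcal G),\qquad q=\min_iq_i,\qquad
e_i(u)=\Ex[Z(u)\1_{E_i}\mid\mathcal G]/q_i .
$$
Suppose that $\Pb(q>0)>0$ and that, on $\{q>0\}$,
$$
e_0(u)\ge\frac1m\sum_{i=1}^me_i(u)
$$
for all $u$, with strict inequality for $u$ in some interval. Then the first
conclusion of Theorem~\ref{T2} holds for $\psi$.
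\end{lemma}

\begin{proof}
Put $\psi'=\psi$ on $\{q=0\}$ and
$$
\psi'=\psi+q\Bigl(\frac{\1_{E_0}}{q_0}-\frac1m\sum_{i=1}^m
\frac{\1_{E_i}}{q_i}\Bigr)
$$
on $\{q>0\}$. Then $0\le\psi'\le1$, $\Ex\psi'=\Ex\psi$, and
$\beta_{\psi'}-\beta_\psi=\Ex\bigl[q\bigl(e_0-\frac1m\sum_{i\ge1}e_i\bigr)\bigr]$.
It remains to apply Lemma~\ref{Ltr}.
\end{proof}

The WT and the BT1 will be treated together. With $g=g_\varepsilon$ and
$g=k_\varepsilon$ respectively, their critical regions in \eqref{lim} are
\begin{equation}\label{WB}
\sup_{[0,g]}Z<\sup_{[g,\infty)}Z\qquad\text{and}\qquad
\int_0^g(g-u)Z\dd u<\int_g^\infty(u-g)Z\dd u .
\end{equation}

\subsection{Cusp-type singularity}

\begin{proposition}
Under \textbf{C}, the GLRT, the WT and the BT1 satisfy the conditions of
Lemma~\ref{Lex}.
\end{proposition}

\begin{proof}
\emph{GLRT.} Take nonzero smooth functions $f_1,f_2$ with values in $[0,1]$
and with disjoint compact supports in $(0,\infty)$. They belong to the
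Cameron--Martin space (see the proof of Lemma~\ref{Lloc}). Orthogonal
projection on their span gives
$$
Z=Z^\perp e^{y_1f_1+y_2f_2},
$$
where $(y_1,y_2)$ is a nondegenerate Gaussian vector independent of $Z^\perp$.
Let $\mathcal G=\sigma(Z^\perp)$. Given $\mathcal G$, the acceptance region is
either empty or the quadrant $\{y_1\le a_1,\ y_2\le a_2\}$, where the numbers
$a_i=\inf_{f_i>0}f_i^{-1}\ln(h_\varepsilon/Z^\perp)$ are finite. The second
case has positive probability, since $\varepsilon<1$. In that case define
\begin{align*}
E_0&=\{a_1-0.1<y_1<a_1,\ a_2-0.1<y_2<a_2\},\\
E_1&=\{a_1<y_1<a_1+0.1,\ y_2<a_2-1\},
\end{align*}
and define $E_2$ like $E_1$, with the indices exchanged. If $f_1(u)=f_2(u)=0$,
then $e_0(u)=e_1(u)=e_2(u)$. If $\theta=f_i(u)\in(0,1]$, then
$$
e_0(u)-\frac{e_1(u)+e_2(u)}2\ge Z^\perp(u)\,e^{\theta a_i}
\Bigl(e^{-\theta/10}-\frac{e^{\theta/10}+e^{-\theta}}2\Bigr).
$$
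The last factor is at least $\theta/20$, because
$e^{-\theta/10}\ge1-\theta/10$, $e^{\theta/10}\le1+\theta/5$ and
$e^{-\theta}\le1-\theta/2$.

\emph{WT and BT1.} Use a single such function $f$, supported in $(0,g)$, and
write $Z=Z^\perp e^{yf}$ and $\mathcal G=\sigma(Z^\perp)$. In \eqref{WB} the
right-hand sides are $\mathcal G$-measurable. The left-hand sides are
continuous and nondecreasing in $y$, and tend to infinity with $y$. So the
critical region is $\{y<a\}$, where $a<\infty$ is $\mathcal G$-measurable.
Since $\varepsilon>0$, we have $a>-\infty$ with positive probability. Take
$m=1$, $E_0=\{y>a\}$ and $E_1=\{y<a\}$. Then $e_0\ge e_1$, strictly where
$f>0$.
\end{proof}

\subsection{Discontinuous intensity}

\begin{proposition}
Under \textbf{S}, the GLRT, the WT and the BT1 satisfy the conditions of
Lemma~\ref{Lex}.
\end{proposition}

\begin{proof}
\emph{GLRT.} Put $\bar\rho=\max(\rho,1/\rho)$ and $d=\ln\rho/(\rho-1)>0$, and
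fix an integer $m>\bar\rho+1$. Choose $j\in\mathbb N$ and $u_0>0$ with
$\rho^je^{-(\rho-1)u_0}=h_\varepsilon/\bar\rho$. Consider $m$ consecutive
intervals of length $2d$, called blocks, starting at $u_0$. Let $\mathcal G$
be generated by the points of $\Pi$ outside the blocks and by the number of
points in each block. Let $E\in\mathcal G$ be the event that $\Pi(u_0)=j$,
that each block contains two points, and that $Z\le h_\varepsilon$ outside the
blocks. On $E$ we have $Z=h_\varepsilon/\bar\rho$ at the ends of all blocks.

The event $E$ has positive probability. Indeed, $Z\le h_\varepsilon$ on
$[0,u_0]$ if the first $j$ points are close to $u_0$ when $\rho>1$, or close
to $0$ when $\rho<1$. After the last block, the martingale $Z$ exceeds
$h_\varepsilon$ with conditional probability at most $1/\bar\rho$.

Parametrize each block linearly by $t\in[0,2]$, from left to right if $\rho>1$
and from right to left if $\rho<1$. Let $t_1<t_2$ be its two points and
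$\nu(t)$ the number of them in $[0,t]$. On $E$, away from the jumps,
$$
Z=h_\varepsilon\,\bar\rho^{\,\nu(t)-t-1}.
$$
So $Z$ exceeds $h_\varepsilon$ in the block if and only if $t_2<1$. Call a
block
\begin{itemize}
\item \emph{high} if $t_1<\frac12$ and $1<t_2<\frac32$;
\item \emph{crossing} if $\frac12<t_1<t_2<1$;
\item \emph{low} if $t_1>\frac32$.
\end{itemize}
Let $E_0\subset E$ be the event that all blocks are high. Let $E_i\subset E$
be the event that the $i$th block is crossing and the others are low. Then
$q>0$ on $E$, the test accepts on $E_0$, and it rejects on $E_1,\dots,E_m$.

Outside the blocks all the $e_i$ coincide. For $t\notin(\frac12,\frac32)$, the
value of $\nu(t)$ in a high block is at least its value in the other two
types. For $t\in(\frac12,\frac32)$ we have $\nu\ge1$ in a high block,
$\nu\le2$ in a crossing block and $\nu=0$ in a low block. The required strict
inequality thus follows from
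$$
\bar\rho>\frac{\bar\rho^2+m-1}m,
$$
which is equivalent to $m>\bar\rho+1$.

\emph{WT and BT1.} Let $\mathcal G=\sigma(\Pi(u),\ u\ge g)$ and
$E=\{\Pi(g)=1\}$. On $E$, let $y$ be the distance of the single point from $0$
if $\rho<1$, and from $g$ if $\rho>1$. Given $\mathcal G$, it is uniform on
$(0,g)$. For each $u\in(0,g)$, the value $Z(u)$ is a nondecreasing nonconstant
function of $y$. On $E$, the critical region \eqref{WB} has the form
$$
l(y)<z_g\Upsilon,\qquad z_g=\rho e^{-(\rho-1)g}.
$$
Here $l$ is a nonrandom nondecreasing function, extended continuously to
$[0,g]$, with $l(0)<l(g)$. The variable $\Upsilon$ is $\mathcal G$-measurable
and independent of $E$. It is distributed as $\sup Z$ for the WT and as
$\int_0^\infty uZ\dd u$ for the BT1.

Take $m=1$, $E_0=E\cap\{\psi=0\}$ and $E_1=E\cap\{\psi=1\}$. Since the test
rejects for small $y$, on $\{q>0\}$ we have $e_0(u)>e_1(u)$ for $u\in(0,g)$,
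and $e_0(u)=e_1(u)$ otherwise. It remains to show that
\begin{equation}\label{cross}
\Pb\bigl(l(0)<z_g\Upsilon<l(g)\bigr)>0 .
\end{equation}

For the WT put $\upsilon=1$. For the BT1 put $\upsilon=0$ if $\rho<1$ and
$\upsilon=(\rho-1)^{-2}$ if $\rho>1$. We claim that $\Upsilon$ falls in any
open subinterval of $(\upsilon,\infty)$ with positive probability. Given the
continuation of the Poisson process after its $j$th point, $\Upsilon$ is a
continuous function of the first $j$ interarrival times, and these have a
positive density. When the first of them tends to infinity, $\Upsilon$ tends
to $\upsilon$ if $\rho>1$ and to $\infty$ if $\rho<1$. When they all tend to
zero, $\Upsilon$ tends to $\max(1,\rho^j\Upsilon')$ for the WT and to
$\rho^j\Upsilon'$ for the BT1, where $\Upsilon'$ is the same functional of the
continuation. Taking $j$ large and using the intermediate value theorem proves
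the claim.

So \eqref{cross} holds if $z_g\upsilon<l(g)$. For the WT this is true because
$l(g)=\rho$ if $\rho>1$ and $l(g)=e^{(1-\rho)g}$ if $\rho<1$. For the BT1 with
$\rho<1$ it is trivial. For the BT1 with $\rho>1$,
$$
l(g)-z_g\upsilon=\rho\int_0^\infty(g-u)e^{-(\rho-1)u}\dd u
=\frac\rho{\rho-1}\Bigl(g-\frac1{\rho-1}\Bigr).
$$
The factor $\rho^{\Pi(u)}$ is nondecreasing and nonconstant, so
$\int_0^\infty uZ\dd u\big/\int_0^\infty Z\dd u>1/(\rho-1)$ almost surely.
Since $\varepsilon<1$, it follows that $g=k_\varepsilon>1/(\rho-1)$. This
proves the proposition and completes the proof of Theorem~\ref{T2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} A. Amiri and S. Dachian, Extension of likelihood ratio analysis
method to Skorokhod $M_1$ topology (with application to Poissonian smooth
change-point model), arXiv:2609.15585.

\bibitem{Da03} S. Dachian, Estimation of cusp location by Poisson
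observations, \emph{Stat. Inference Stoch. Process.} 6 (2003).

\bibitem{DKKN} S. Dachian, N. Kordzakhia, Yu. A. Kutoyants and A. Novikov,
Estimation of cusp location of stochastic processes: a survey,
arXiv:1711.03740.

\bibitem{DKYR} S. Dachian, Yu. A. Kutoyants and L. Yang, On hypothesis testing
for Poisson processes. Regular case, arXiv:1403.7867.

\bibitem{DKY} S. Dachian, Yu. A. Kutoyants and L. Yang, On hypothesis testing
for Poisson processes. Singular cases, arXiv:1403.7868.

\bibitem{DY} S. Dachian and L. Yang, On a Poissonian change-point model with
variable jump size, arXiv:1403.7866.

\bibitem{DiY} A. B. Dieker and B. Yakir, On asymptotic constants in the theory
of extremes for Gaussian processes, \emph{Bernoulli} 20 (2014).

\bibitem{EM} Y. Eo and J. Morley, Likelihood-ratio-based confidence sets for
the timing of structural breaks, \emph{Quant. Econ.} 6 (2015).

\bibitem{Fa} Kh. Fazli, Power loss for inhomogeneous Poisson processes,
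arXiv:0706.4334.

\bibitem{HP} J. H\"usler and V. Piterbarg, Extremes of a certain class of
Gaussian processes, \emph{Stochastic Process. Appl.} 83 (1999).

\bibitem{IH} I. A. Ibragimov and R. Z. Khasminskii, \emph{Statistical
Estimation. Asymptotic Theory}, Springer, 1981.

\bibitem{Ka} W. C. M. Kallenberg, \emph{Asymptotic Optimality of Likelihood
Ratio Tests in Exponential Families}, Mathematical Centre Tracts 77,
Amsterdam, 1978.

\bibitem{Kut98} Yu. A. Kutoyants, \emph{Statistical Inference for Spatial
Poisson Processes}, Lecture Notes in Statistics 134, Springer, 1998.

\bibitem{Le} E. L. Lehmann, On likelihood ratio tests, \emph{IMS Lecture Notes
Monogr. Ser.} 49 (2006).

\bibitem{MT} T. K. Matthes and D. R. Truax, Tests of composite hypotheses for
the multivariate exponential family, \emph{Ann. Math. Statist.} 38 (1967).

\bibitem{OZ} J. Oosterhoff and W. R. van Zwet, The likelihood ratio test for
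the multinomial distribution, \emph{Proc. Sixth Berkeley Symp. Math. Statist.
Probab.}, 1972.

\bibitem{Pe} V. V. Petrov, \emph{Sums of Independent Random Variables},
Springer, 1975.

\bibitem{Po} M. Pollak, Optimality and almost optimality of mixture stopping
rules, \emph{Ann. Statist.} 6 (1978).

\bibitem{SO} Y. Shimizu and T. Otsu, Optimal testing in a class of nonregular
models, arXiv:2403.16413.

\bibitem{Si} D. Siegmund, Confidence sets in change-point problems,
\emph{Internat. Statist. Rev.} 56 (1988).

\bibitem{SY} D. Siegmund and B. Yakir, Tail probabilities for the null
distribution of scanning statistics, \emph{Bernoulli} 6 (2000).

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge
University Press, 1998.

\end{thebibliography}

\end{document}
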